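# Tuned momentum breaks the one-third optimal data scaling of a softmax layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax layer trained online on hard teacher labels is a minimal model of neural scaling. Lee et al. (2026) found that its loss, tuned for each dataset size $D$, decays as $D^{-1/3}$ across seven optimizers, and proposed that the optimizer affects only the prefactor. We prove that momentum changes the exponent, and we determine by how much.

We analyze the discrete stochastic algorithm in fixed dimension and at fixed batch size. Inputs are spherical, the student starts at zero, and the teacher is generic and uses every class. Hyperparameters are constant during a run and tuned for each $D$. A run is scored by its expected worst test loss over a fixed final fraction of training.

For updates that combine the gradient and $r$ momentum buffers with nonnegative weights, the optimal exponent is exactly **$1/3$ for $r=0$, $3/5$ for $r=1$, and $2/3$ for every $r\ge2$**. It exceeds $1/3$ precisely when the momentum memory may exceed $D^{1/3}$ by a power of $D$. Connecting $r\ge1$ buffers in series gives an exponent of at least $3r/(3r+2)$, which approaches the ceiling $1$. All these rates are also achieved by the last iterate, without annealing or preconditioning.

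## 1 Introduction

The loss of a language model decreases as a power of the amount of training data (Kaplan et al., 2020; Hoffmann et al., 2022). An optimizer that improves the prefactor of this law saves a constant fraction of the data. One that improves the exponent saves a factor that grows with scale.

One explanation of the exponent is that a softmax must grow its weights to fit a peaked distribution, while its gradient weakens as they grow. This gives a $1/3$ law for gradient flow and SGD (Liu et al., 2026; Kühn et al., 2026). Lee et al. (2026) extended the picture to adaptive optimizers. In their account, a larger step builds the weight norm faster but also adds misalignment, and balancing the two returns $D^{-1/3}$ for each preconditioner they consider. They close by asking whether this rate can be improved. The two routes they identify are to change the data near the decision boundary, or to anneal from an unbounded peak learning rate.

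Their balance presumes that the optimizer amplifies norm growth and misalignment by the same factor. But these two processes run on different timescales, and an optimizer with memory can treat them differently.

> **Question:** What is the best data exponent that momentum can reach with constant hyperparameters?

We answer this in the model of Lee et al., using the sustained loss defined in Section 2.

> **Contributions**
>
> - **Exact exponents.** With zero, one, and two or more parallel buffers, the optimal exponents are $1/3$, $3/5$ and $2/3$. The lower bounds cover all nonnegative weights and all decay rates.
> - **A memory threshold.** One-third scaling holds for any number of parallel buffers with memory up to $D^{1/3}$, and fails for polynomially longer memory. For one buffer we find the exponent at every memory length.
> - **A hierarchy approaching $1/D$.** Buffers in series reach exponents $3/5,\ 3/4,\ 9/11,\dots$, with steps that stay bounded with high probability.

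Section 2 defines the model, Section 3 states the results, and Sections 4 and 5 discuss earlier work and limitations. The appendices contain the proofs.

## 2 Toy model

There are $n\ge2$ classes, and inputs $x$ are uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$, with $m\ge3$. The teacher $U\in\mathbb R^{n\times m}$ has unit Frobenius norm and rows that sum to zero. It assigns the label $y=\arg\max_i(Ux)_i$. The student outputs $q=\mathrm{Softmax}(Wx)$ and has test loss $L(W)=\mathbb E[-\log q_y]$.

**Assumption.** The rows of $U$ are distinct vertices of their convex hull, and no four of them lie in an affine plane.

The first condition says that every class occurs. The second holds almost surely for a teacher obtained by centering and normalizing a matrix with i.i.d. entries that have a density.

Training starts at $W_0=0$ with empty buffers and lasts $T$ steps. Step $t$ uses the gradient $g_t$ of a fresh batch of fixed size $B$. Thus $D=BT$, and exponents in $T$ and $D$ agree.

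**Buffers in parallel.** For $\eta,a_i\ge0$ and $\gamma_i\in[0,1]$, let

$$
v^i_{t+1}=\gamma_i v^i_t+g_t,\qquad W_{t+1}=W_t-\eta g_t-\sum_{i=1}^r a_i v^i_{t+1}. \tag{1}
$$

The case $r=0$ is SGD. The case $r=1$ contains heavy-ball, Nesterov and quasi-hyperbolic momentum (Ma and Yarats, 2019). Larger $r$ contains aggregated momentum (Lucas et al., 2019) and the constant-coefficient form of the numerator of AdEMAMix (Pagliardini et al., 2025). The *memory* is

$$
H=\min\{T,\ \max_i\lceil1/(1-\gamma_i)\rceil\},
$$

with $H=1$ for SGD.

**Buffers in series.** For $\eta>0$ and $0\le\lambda\le\gamma\le1$, set $u^0_t=g_t$ and, for $i=1,\dots,r$,

$$
u^i_t=u^{i-1}_t+\lambda v^i_t,\qquad v^i_{t+1}=\gamma v^i_t+u^{i-1}_t,\qquad W_{t+1}=W_t-\eta u^r_t. \tag{2}
$$

Memory is defined in the same way. For $r=1$ this is a reparametrization of (1).

**The tuned loss.** Momentum can make the loss oscillate, so we require a run to hold its loss at the end of training. Fix $\chi\in(0,1/2]$, for instance $\chi=0.01$, and let $T_0=\lceil(1-\chi)T\rceil$. The *sustained loss* is

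$$
\bar L=\mathbb E\max_{T_0\le t\le T}L(W_t).
$$

Let $L_r^*(T,H)$ be its infimum over all methods (1) with at most $r$ buffers and memory at most $H$. Write $L_r^*(T)=L_r^*(T,T)$ when memory is unrestricted.

Throughout, $T$ is sufficiently large. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $U,B,\chi$ and on the number of buffers in series. They do not depend on $T$, on the tuned hyperparameters, or on the number of buffers in parallel.

## 3 Results

**Theorem 1 (optimal data exponents).** *In the setting of Section 2,*

$$
\begin{aligned}
T^{-1/3}&\lesssim L_0^*(T)\lesssim T^{-1/3}\log^2T,\\
T^{-3/5}\log^{-7}T&\lesssim L_1^*(T)\lesssim T^{-3/5}\log^5T,\\
T^{-2/3}&\lesssim L_r^*(T)\lesssim T^{-2/3}\log^6T\qquad(r\ge2).
\end{aligned}
$$

The following heuristic explains the exponents; the proofs do not rely on it. At weight norm $\beta$, a well-aligned student has loss about $1/\beta$, and SGD at unit rate corrects misalignment in about $\beta$ steps. Now add the running sum of past gradients to the update, with weight $\lambda$. This term acts over $1/\lambda$ steps, so it barely affects misalignment as long as $\lambda\beta\ll1$.

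Along the teacher direction, every gradient has the same sign, and the sum accumulates. It reaches $\lambda^{-1/3}$ during the first $1/\lambda$ steps. The buffer then adds $\lambda^{2/3}$ to the norm at every step, so that $\beta\approx\lambda^{2/3}T$. Setting $\lambda\approx1/\beta$ gives $\beta\approx T^{3/5}$.

With two buffers, the direct gradient term can be dropped because the second buffer supplies damping. The student then stays small for $\lambda^{-1/2}$ steps and collects a larger gradient sum, of order $\lambda^{-1/2}$. This gives $\beta\approx\lambda^{1/2}T$, hence $\beta\approx T^{2/3}$.

> **Result 1: The optimizer changes the exponent.** One tuned buffer raises it from $1/3$ to $3/5$, and a second raises it to $2/3$. Further parallel buffers do not raise it.

**Theorem 2 (dependence on memory).** *In the same setting, for integers $1\le H\le T$, let*

$$
\mathcal E(T,H)=\min\{T^{-1/3},\ (HT)^{-1/4},\ H^{-3/5}\}.
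$$

*Then*

$$
\mathcal E(T,H)\log^{-7}T\lesssim L_1^*(T,H)\lesssim\mathcal E(T,H)\log^5T, \tag{3}
$$

*and for every $r$,*

$$
L_r^*(T,H)\gtrsim\min\{T^{-1/3},\ H^{-1/2}T^{-1/6}\}. \tag{4}
$$

For memory $H=T^\kappa$, the one-buffer exponent therefore has three phases.

| Memory exponent | Optimal data exponent |
|---|---|
| $0\le\kappa\le1/3$ | $1/3$ |
| $1/3\le\kappa\le5/7$ | $(1+\kappa)/4$ |
| $5/7\le\kappa\le1$ | $3\kappa/5$ |

By (4), the first row holds for any number of parallel buffers. Lee et al. held their momentum coefficients at $0.9$ or $0.95$, which corresponds to $\kappa=0$. Our results therefore do not conflict with their measurements.

> **Result 2: One-third is the short-memory exponent.** For parallel momentum it is optimal exactly when $\kappa\le1/3$.

The ceiling $2/3$ disappears when buffers feed one another.

**Theorem 3 (buffers in series).** *In the same setting, fix $r\ge1$ and put $\alpha=3r/(3r+2)$. Method (2) with $\eta=\gamma=1$ and $\lambda=T^{-\alpha}\log^{-4}T$ satisfies*

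$$
\bar L\lesssim T^{-\alpha}\log^{4r+1}T.
$$

*With probability $1-O(1/T)$, all its steps have size $O(1)$ and its test loss is $O(\log T)$ throughout the run. Every method (1) or (2) has $\mathbb E L(W_T)\gtrsim1/T$.*

> **Result 3: Momentum alone approaches $1/D$.** Every exponent below $1$ is reached with finitely many buffers in series.

**Relation to the sum rule.** Lee et al. split the loss into a radial part $L_{\rm rad}=L(|W|U)$ and a tangential part $L_{\rm tan}=L-L_{\rm rad}$. Their channel laws give $L_{\rm rad}^2L_{\rm tan}\asymp1/D$, which is the product form of their sum rule. Lemma 4 below implies $L_{\rm rad},|L_{\rm tan}|\lesssim L$. Our one-buffer run therefore ends with $L_{\rm rad}^2|L_{\rm tan}|\le D^{-9/5+o(1)}$ with high probability. The relation does not extend to long memory.

## 4 Related work

One-third learning curves go back to the online perceptron (Biehl and Riegler, 1994). Liu et al. (2026) derive the softmax law for an aligned student under gradient flow. Kühn et al. (2026) treat SGD in a thermodynamic limit and identify the layer of samples near the decision boundary that drives learning. Lemma 4 is a finite-dimensional version of their expansion, which gives up the constants but holds at every misalignment. Our question and coordinates come from Lee et al. (2026).

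Memory is known to accelerate stochastic least squares. Jain et al. (2018) accelerate SGD by weighting the gradient and a slow auxiliary sequence separately. For power-law spectra, Yarotsky and Velikanov (2024) show that stationary methods with finitely many buffers keep the time exponent of SGD, although one buffer permits an arbitrarily large effective learning rate. Ferbach et al. (2025) improve scaling exponents with adapted momentum, and Wang et al. (2026) study the tuned data exponents of Polyak and Nesterov momentum. Our one-buffer update belongs to the same family, and the idea of separating the two weights comes from this literature. Those analyses concern quadratic losses. Here the loss has no minimizer, and the separation of timescales is produced by the growing norm.

The proofs use several classical ideas: rigidity of polytopes with triangular faces (Shephard, 1963), exponential drift bounds (Hajek, 1982), and Kaluza's (1928) theorem on reciprocal power series. Comparing an iterate with a weighted average of earlier ones through convexity is the idea behind Zames–Falb multipliers (Zames and Falb, 1968; Lessard et al., 2016).

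## 5 Discussion

In this model, the $1/3$ law reflects the optimizer's memory as well as the geometry of the softmax. Once the memory is longer than the time needed to correct misalignment, the optimizer can build norm without a matching increase in noise.

The results have several limits.

- The lower bounds in Theorems 1 and 2 concern the sustained loss at fixed batch size. They do not cover a dip at a single chosen step, batch sizes growing with $D$, or nonlinear updates such as Adam and Muon. The upper bounds hold for the last iterate and remain valid if the batch size is also tuned.
- The exponents describe an envelope over runs tuned separately for each budget. They do not describe one fixed run continued forever.
- We do not claim that $3r/(3r+2)$ is optimal for $r\ge2$ buffers in series.
- The analysis is asymptotic and concerns one layer with hard labels. We report no experiments.

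The theory suggests a direct test on larger models: add a weakly weighted buffer whose memory grows with the budget, and retune its weight at each budget.

## Appendix A. Coordinates and boundary-layer estimates

### A.1 Coordinates

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathbb E_t$ for expectation given the first $t$ batches. "With high probability" means with probability $1-O(T^{-d})$ for any fixed $d$, with constants depending on $d$.

All gradients and iterates have rows summing to zero. In this subspace, write

$$
W=\omega U+e,\qquad e\perp U,\qquad p(W)=\frac{1+|e|}{1+\omega+|e|}.
$$

A superscript $\perp$ denotes projection orthogonal to $U$. We abbreviate $L_t=L(W_t)$, and similarly $\nabla L_t$, $\omega_t$, $e_t$ and $p_t$.

Both families have the form

$$
W_t=-\sum_{s<t}K(t-s)g_s,\qquad K(j)=k_0+\dots+k_{j-1},
$$

where $k(z)=\sum_jk_jz^j$ equals

$$
\eta+\sum_i\frac{a_i}{1-\gamma_iz}\quad\text{for (1)},\qquad
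\eta\Big(1+\frac{\lambda z}{1-\gamma z}\Big)^r\quad\text{for (2)}.
$$

All $k_j$ are nonnegative. We assume $k_0>0$, since otherwise $W_t\equiv0$. For (1), the $k_j$ are nonincreasing, so $K$ is concave and subadditive.

Put $\rho_t=-\langle U,g_t\rangle$ and $S_t=\sum_{s<t}\rho_s$. For a single sample,

$$
\rho=\sum_iq_i\big[(Ux)_y-(Ux)_i\big]\ge0.
$$

Hence increasing $\omega$ at fixed $e$ never increases $L$. Moreover, $\omega_t$ is nonnegative and nondecreasing, and

$$
K(t-s+1)S_s\le\omega_t\le K(t)S_t\qquad(s\le t). \tag{5}
$$

### A.2 The loss and its gradient

**Lemma 4.** *Uniformly over $W$ with $\omega\ge0$, the loss and the batch gradient $g$ satisfy:*

*(a) $L\asymp(1+|e|)p$.*

*(b) $|g|\le C$, $\mathbb E|g|\lesssim p$, $\|\nabla^2L\|\lesssim p$, and $\langle W,\nabla L\rangle\ge L-Cp$.*

*(c) $\mathbb E\rho\asymp p^2$.*

*(d) For some $c_*,p_*>0$, if $p\le p_*$ then $\mathbb P(|g^\perp|\ge c_*)\gtrsim p$.*

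*(e) $\langle e,\nabla L\rangle\ge L-C/(1+\omega)\ge p(c|e|-C)$.*

*Proof.* Let $\Delta$ be the gap between the two largest teacher logits. Each $(U_i-U_l)\cdot x$ with $i\ne l$ has a bounded density, so $\mathbb P(\Delta\le u)\lesssim u$. Also

$$
q_i\le\min\big\{1,\ \exp\big(C|e|-\omega[(Ux)_y-(Ux)_i]\big)\big\}.
$$

Integrating against these densities gives $\mathbb E\sqrt{1-q_y}\lesssim p$ and $\mathbb E\rho\lesssim p^2$. The gradient and Hessian of one sample are $O(1-q_y)$. The entropy $\mathrm{Ent}(q)$ is $O(\sqrt{1-q_y})$, and $\langle W,\nabla L\rangle=L-\mathbb E\,\mathrm{Ent}(q)$. This proves (b) and the upper bound in (c).

We next show that

$$
\mathbb P(1-q_y\ge c)\gtrsim p. \tag{6}
$$

Let $il$ be an edge of the convex hull of the teacher rows, and let $u$ be the unit vector along $U_i-U_l$. Write $x=\sqrt m\,(su+\sqrt{1-s^2}\,\xi)$. Here $\xi$ is uniform on the unit sphere of $u^\perp$, and the independent coordinate $s$ has density bounded below near zero. Since $il$ is an edge, there are $s_0>0$ and a nonempty open set $\mathcal O$ such that, for $\xi\in\mathcal O$ and $0<|s|\le s_0$, the label is $i$ if $s>0$ and $l$ if $s<0$.

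In particular, $\mathbb P(\Delta\le1/(1+\omega))\gtrsim1/(1+\omega)$. If $|e|\le1$, then $1-q_y\ge c$ on this event, which gives (6).

Suppose $|e|>1$, and let $w_{il}$ be the part of $W_i-W_l$ orthogonal to $u$. A subset of $\mathcal O$ of measure at least $c$ has $|w_{il}\cdot\xi|\ge c|w_{il}|$, because thin equatorial bands have uniformly small measure. For such $\xi$ and $|s|\le c'|w_{il}|/|W|$, the sign of $(W_i-W_l)\cdot x$ does not depend on $s$. It is therefore wrong for half of these $s$, and

$$
\mathbb P(q_y\le1/2)\gtrsim\max_{il}|w_{il}|/|W|.
$$

The linear map $e\mapsto(w_{il})$ is injective. Indeed, if all $w_{il}$ vanish, then $W_i-W_l=\theta_{il}(U_i-U_l)$ on every edge. Every two-dimensional face is a triangle, which forces its three multipliers to agree. Any two edges of a polytope are linked by a chain of two-dimensional faces, so all multipliers agree. The edge graph is connected and the rows sum to zero, so $W$ is a multiple of $U$. Thus $\max|w_{il}|\gtrsim|e|$, and (6) follows.

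Removing the event $\{\Delta\le c'p\}$ from (6) leaves probability at least $cp$ if $c'$ is small. Since $\rho\ge(1-q_y)\Delta$, this completes (c). Part (a) follows by integrating (c) along $W+sU$, $s\ge0$, as the loss tends to zero on this ray.

For (d), require one sample to satisfy the event in (6) and the other $B-1$ gradients to be small. By (b), this gives $\mathbb P(|g|\ge2c_*)\gtrsim p(1-Cp)$. By (c), $\mathbb P(\rho\ge c_*)\lesssim p^2$, and (d) follows.

Finally, convexity gives $\langle e,\nabla L\rangle\ge L(W)-L(\omega U)$. Together with (a) and $p\ge1/(1+\omega)$, this proves (e). ∎

We will often use the consequences

$$
\frac1{1+\omega}\le p\lesssim L,\qquad p^2\lesssim\frac L{1+\omega},\qquad 1+|e|^2\lesssim(1+|W|)L. \tag{7}
$$

Also, $p$ and $L$ change by bounded factors under bounded displacements within $\{\omega\ge0\}$.

### A.3 Two probability bounds

**Lemma 5.** *Let $\sigma\le\zeta\le T$ be stopping times.*

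*(i) With sums over $\sigma\le t<\zeta$, each of the events*

$$
\Big\{\sum\rho_t\ge3s,\ \sum\mathbb E_t\rho_t\le s\Big\},\qquad
\Big\{\sum\rho_t\le s/3,\ \sum\mathbb E_t\rho_t\ge s\Big\}
$$

*has probability at most $\exp(-cs)$.*

*(ii) Let $X_t$ be adapted, with $X_0\le R/3$. Suppose that for $t<\zeta$ we have $X_{t+1}\le X_t+d_t$ with $|d_t|\le b$, and that $\mathbb E_td_t\le-\mathbb E_td_t^2/b$ whenever also $X_t\ge R/3$. Then*

$$
\mathbb P(X_\zeta>R)\le4T\exp(-2R/(3b)).
$$

*Proof.* For (i), $0\le\rho_t\le C$ gives

$$
\mathbb E_t\exp(\rho_t/C)\le\exp(2\mathbb E_t\rho_t/C),\qquad
\mathbb E_t\exp(-\rho_t/C)\le\exp(-\mathbb E_t\rho_t/(2C)).
$$

Apply Markov's inequality to the resulting supermartingales.

For (ii), use $\exp(u)\le1+u+u^2$ for $|u|\le1$. The drift of $\exp(X_t/b)$ is nonpositive above $R/3$ and at most $3\exp(R/(3b))$ below it. Sum over $t<\zeta$ and apply Markov's inequality. ∎

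## Appendix B. Upper bounds

For the explicit methods used to prove the upper bounds, the loss is deterministically at most a fixed power of $T$. High-probability bounds therefore imply the stated bounds on $\bar L$.

### B.1 Buffers in series

For method (2), define

$$
\hat K=K/\eta,\qquad J=\max_{1\le j\le T}\big(j/\hat K(j)^2\big)^{1/3},\qquad\Gamma=\hat K(T)J.
$$

For $j\le T$ we have $\hat K(j)\asymp(1+\lambda\min\{j,H\})^r$. To see this, truncate each of the $r$ factors of $k(z)$ at degree $j-1$ for the upper bound, and at degree $\lfloor(j-1)/r\rfloor$ for the lower bound. It follows that $J\gtrsim\min\{T,1/\lambda\}^{1/3}$ and

$$
\Gamma\asymp
\begin{cases}
T^{1/3},&\lambda H\le1,\\
\lambda^{-1/3}(\lambda H)^r+\big(T(\lambda H)^r\big)^{1/3},&\lambda H\ge1.
\end{cases} \tag{8}
$$

**Proposition 6.** *Fix a constant $\eta_0>0$. Suppose $\eta\ge\eta_0$, $J\ge\log^2T$ and $\lambda\Gamma\le\log^{-4}T$. With high probability,*

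$$
\max_{t\le T}|e_t|\lesssim\eta\log T,\qquad S_T\lesssim J\log^3T.
$$

*If $\eta=1$, then with high probability all steps are $O(1)$, and $L_t\lesssim\Gamma^{-1}\log^2T$ for all $T/2\le t\le T$.*

*Proof.* We first rewrite the method as SGD with a small forcing term. For $\lambda>0$, put $\theta=\gamma-\lambda$ and

$$
\psi(z)=\frac{1-\gamma z}{1-\theta z}=1-\frac{\lambda z}{1-\theta z}.
$$

In generating functions, the method reads $\psi^r(1-z)W(z)/z=-\eta g(z)$. Hence

$$
W_{t+1}=W_t-\eta g_t+\sum_{j=0}^tf_jW_{t-j},\qquad
f(z)=\lambda\frac{1-z}{1-\theta z}\sum_{i<r}\psi(z)^i. \tag{9}
$$

The coefficient sequences of $\psi$ and $(1-z)/(1-\theta z)$ have $\ell^1$ norm at most $2$, so $\sum|f_j|\le2^{r+1}\lambda$. For $\lambda=0$, take $f=0$.

Let $R=C_1\eta\log T$. Let $\zeta$ be the first time that $|e_t|>R$ or $\lambda(\omega_t+R)>c_1\eta$, capped at $T$. Before $\zeta$, the tangential part of the sum in (9) has norm at most $C\lambda R\le Cc_1\eta$. If also $|e_t|\ge R/3$, then $p_t\ge R/(3(R+\omega_t))$, so this norm is at most $Cc_1\eta p_t$.

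Apply the inequality

$$
|e+d|-|e|\le\frac{\langle e,d\rangle}{|e|}+\frac{|d|^2}{2|e|}
$$

together with Lemma 4(b,e). For small $c_1$ and $|e_t|\ge R/3$, the increment of $|e_t|$ has mean at most $-c\eta p_t$ and second moment at most $C\eta^2p_t$. All increments before $\zeta$ are $O(\eta)$. Lemma 5(ii), with $b=C\eta$ and $C_1$ large, gives $|e_\zeta|\le R$ with high probability.

Let $\sigma$ be the first time that $S_t\ge J$, capped at $\zeta$. Then $S_\sigma\le J+C$. For $\sigma\le t<\zeta$, (5) gives

$$
\mathbb E_t\rho_t\lesssim\frac{R^2}{\omega_t^2}
\lesssim\frac{\log^2T}{\hat K(t-\sigma+1)^2J^2}
\le\frac{J\log^2T}{t-\sigma+1}.
$$

Lemma 5(i) yields $S_\zeta\lesssim J\log^3T$ with high probability. Therefore

$$
\lambda(\omega_\zeta+R)\lesssim\eta\lambda\Gamma\log^3T=o(\eta).
$$

Neither stopping condition holds at $\zeta$, so $\zeta=T$. This proves the first two claims. It also gives $\lambda|W_t|\lesssim\eta$, which bounds the steps through (9).

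Now let $\eta=1$. Since $K$ is nondecreasing, some $j\le T/4$ satisfies $j/K(j)^2\ge J^3/8$. On the event $S_j\le J$, (5) and Lemma 4(c) give

$$
\sum_{t<j}\mathbb E_t\rho_t\gtrsim\frac j{K(j)^2J^2}\gtrsim J.
$$

By Lemma 5(i), $S_j\gtrsim J$ with high probability. For $t\ge T/2$, (5) then gives $\omega_t\gtrsim K(\lceil T/4\rceil)J\asymp\Gamma$. Lemma 4(a) finishes the proof. ∎

**SGD.** Taking $\eta=1$ and $\lambda=0$ gives $\bar L\lesssim T^{-1/3}\log^2T$.

**Upper bounds in Theorem 3.** For the stated parameters, (8) gives $\Gamma\asymp T^\alpha\log^{-4r+4/3}T$. Proposition 6 applies and gives the bounds on $\bar L$ and on the steps. By Lemma 4(a), $L_t\lesssim1+|e_t|\lesssim\log T$ throughout.

**Upper bound in (3).** Put $N=\max\{H^{3/5},(HT)^{1/4}\}$. If $H<N\log^4T$, then $N\lesssim T^{1/3}\log^{4/3}T$, and SGD suffices. Otherwise take $r=\eta=1$, $\gamma=1-1/H$ and $\lambda=1/(N\log^4T)$. By (8),

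$$
N\log^{-8/3}T\lesssim\Gamma\lesssim N\log^{-4/3}T.
$$

Proposition 6 gives $\bar L\lesssim N^{-1}\log^5T$. The better of this method and SGD satisfies the upper bound in (3).

### B.2 Two buffers in parallel

**Proposition 7.** *Let $\lambda=T^{-2/3}\log^{-5}T$. Method (1) with $\eta=0$, $a_1=a_2=\lambda$, $\gamma_1=1-\lambda$ and $\gamma_2=1$ has $\bar L\lesssim T^{-2/3}\log^6T$.*

*Proof.* **Growth of the overlap.** Here $\lambda j\le K(j)\le2\lambda j$. Up to time $t_0=\lceil\lambda^{-1/2}\rceil$ we have $\omega_t\lesssim1$, so $\mathbb E_t\rho_t\gtrsim1$. Lemma 5(i) gives $S_{t_0}\gtrsim t_0$ with high probability. By (5), it follows that for all $t\le T$,

$$
1+\omega_t\ge c_2/\varphi_t,\qquad\varphi_t=\frac1{1+\sqrt\lambda\,t}\ge\lambda. \tag{10}
$$

**A Lyapunov function.** Let $P_t,Q_t$ be the tangential parts of $-\lambda v_t^1,-\lambda v_t^2$, and put $W_{-1}=0$. Then $e_t-e_{t-1}=P_t+Q_t$. Define

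$$
Z_t=L_{t-1}+\frac{|P_t|^2}{2\lambda\gamma_1}+\frac{|Q_t|^2}{2\lambda},\qquad
Y_t=\langle e_{t-1},2P_t-Q_t\rangle,\qquad V_t=Z_t+\frac{Y_t}8.
$$

Convexity and $\omega_t\ge\omega_{t-1}$ give $L_t-L_{t-1}\le\langle\nabla L_t,P_t+Q_t\rangle$. Dropping the index $t$ on the right-hand sides, expansion yields

$$
\begin{aligned}
Z_{t+1}-Z_t&\le-|P|^2+C\lambda|g|^2+\langle\nabla L-g,P+Q\rangle,\\
Y_{t+1}-Y_t&=2|P|^2+\langle P,Q\rangle-|Q|^2-2\lambda\langle e,P\rangle-\lambda\langle e,g\rangle\\
&\le\tfrac72|P|^2-\tfrac12|Q|^2+\lambda^2|e|^2-\lambda\langle e,g\rangle.
\end{aligned}
$$

Consequently,

$$
V_{t+1}-V_t\le-\frac{|P|^2+|Q|^2}{16}-\frac\lambda8\langle e,\nabla L\rangle+\frac{\lambda^2}8|e|^2+C\lambda p+\xi_t, \tag{11}
$$

with the martingale difference

$$
\xi_t=\langle\nabla L-g,\ P+Q+\lambda e/8\rangle+C\lambda\big(|g|^2-\mathbb E_t|g|^2\big).
$$

**Stopping.** Put $\Lambda=\log^3T$. For a small constant $c_3$, define $u_0=1$ and $u_{t+1}=(1-c_3\lambda)u_t+c_3\lambda\varphi_t$. Then $\varphi_t\le u_{t+1}\le u_t\le1$. Call $t$ *good* if at every time $s\le t$, (10) holds and

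$$
V_s\le\Lambda u_s,\qquad S_s\le\lambda^{-1/2}\log^5T.
$$

We claim that at good times,

$$
V_t\asymp Z_t,\qquad L_t\asymp L_{t-1},\qquad\lambda(1+|W_t|)\le1/\log T. \tag{12}
$$

Assume inductively the last bound at time $t-1$. By (7), $|Y_t|\lesssim Z_t/\sqrt{\log T}$, so $Z_t\asymp V_t\le\Lambda$. The preceding tangential step is $O(\sqrt{\lambda\Lambda})$, and the radial step is at most $2\lambda S_t=o(1)$. Thus $L_t\asymp L_{t-1}\lesssim\Lambda$. Finally, $\lambda\omega_t\le2\lambda^2TS_t\le2\log^{-5/2}T$, and (7) gives $|e_t|\lesssim\Lambda+\sqrt{\Lambda\omega_t}$. This proves (12).

At good times, $\lambda|e_t|^2=o(L_t)$ and $p_t\lesssim\sqrt{L_t\varphi_t}$. Inserting these bounds and Lemma 4(e) into (11), and using Young's inequality, gives for small enough $c_3$

$$
V_{t+1}\le(1-2c_3\lambda)V_t+C\lambda\varphi_t+\xi_t.
$$

Hence $X_t=V_t/u_t$ satisfies

$$
X_{t+1}\le X_t-c_3\lambda X_t+C\lambda+\xi_t/u_{t+1}.
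$$

We have $|P+Q+\lambda e/8|^2\lesssim\lambda\Lambda u_t$, $p_t\lesssim\sqrt\Lambda\,u_t$ and $\lambda\le u_t$. The last term above is therefore $O(\sqrt\Lambda)$ and has conditional second moment $O(\lambda\Lambda^{3/2})$.

Let $\zeta$ be the first time that is not good, capped at $T$. Lemma 5(ii), with $R=\Lambda$ and $b=C\sqrt\Lambda$, gives $X_\zeta\le\Lambda$ with high probability. Also,

$$
\sum_{t<\zeta}\mathbb E_t\rho_t\lesssim\Lambda\sum_{t<T}\varphi_t\lesssim\lambda^{-1/2}\log^4T,
$$

so Lemma 5(i) gives the required bound on $S_\zeta$. Together with (10), this shows that $T$ is good with high probability.

For $t\ge T/2$ we have $u_t\lesssim1/(\sqrt\lambda T)$. Thus $L_t\lesssim\Lambda u_t\lesssim T^{-2/3}\log^{11/2}T$. ∎

## Appendix C. Lower bounds for any number of buffers

### C.1 The statistical limit

**Lemma 8.** *For every method (1) or (2) and every $t\le T$, $\mathbb P(p_t\ge c/T)\ge1/4$.*

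*Proof.* Let $O$ be a rotation by angle $c'/T$ in a fixed plane containing a nonzero row of $U$. The lines spanned by $U$ and $UO$ make an angle of order $c'/T$. The two teachers disagree on an input with probability $O(c'/T)$. For small $c'$, runs with these teachers and the same inputs therefore coincide with probability at least $1/2$.

For each run, consider the event that $W_t$ is nonzero and lies within angle $c''/T$ of its own teacher's line. The two events have equal probability by rotation equivariance. For small $c''$ they cannot both hold when the runs coincide, so each has probability at most $3/4$. Outside this event, $p_t\gtrsim1/T$. ∎

Since $L\gtrsim p$, this completes the proof of Theorem 3. From now on the method has the form (1), its memory is $H$, and $A=K(T)$.

### C.2 The radial channel

**Proposition 9.** *Every method (1) satisfies*

$$
\mathbb ES_T\lesssim T^{1/3}+(T/A^2)^{1/3}+(H/A)^{1/2}.
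$$

*Proof.* By Cauchy–Schwarz, $k_j^2\le k_{j-1}k_{j+1}$. Kaluza's theorem states that for a positive sequence with this property,

$$
\frac{k_0}{k(z)}=1-\sum_{j\ge1}h_jz^j\qquad\text{with all }h_j\ge0.
$$

If $k_1=0$, the same holds with $h=0$. The identity $k=k_0+kh$ has nonnegative coefficients, and $k(z)$ is finite on $(0,1)$, so $\sum h_j\le1$.

The numbers $b_t=(1-\sum_{j\le t}h_j)/k_0$ are thus nonnegative and nonincreasing. They satisfy $\sum_{s\le t}k_{t-s}b_s=1$. This identity, and its sum over $t<2H$, give

$$
b_t\le\frac1{K(t+1)},\qquad\sum_{t<H}b_t\le\frac{2H}{K(H)}. \tag{13}
$$

By the definition of memory, $K(H)\asymp A$.

Let $G_t=\sum_{s<t}g_s$. Inverting $W_t=-\sum_{s\le t}k_{t-s}G_s$ gives

$$
-k_0G_t=k_0b_tW_t+\sum_{j=1}^th_j(W_t-W_{t-j}).
$$

Take the inner product with $\nabla L_t$, and use convexity and Lemma 4(b). We obtain

$$
\mathbb E_t|G_{t+1}|^2-|G_t|^2\le-\frac2{k_0}\Big(L_t-\sum_{j=1}^th_jL_{t-j}\Big)+C(1+b_t)p_t.
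$$

Continue the run beyond $T$ with the same hyperparameters. Multiply by $K(2T-t)$ and sum over $t<2T$. Since $k(z)(1-h(z))=k_0$, the result is

$$
\sum_{s\le2T}k_{2T-s}\mathbb E|G_s|^2+2\sum_{t<2T}\mathbb EL_t
\lesssim K(2T)\sum_{t<2T}(1+b_t)\mathbb Ep_t.
$$

For $s\ge T$ we have $|G_s|\ge S_T$, so the left side is at least $A\,\mathbb ES_T^2$. Also $K(2T)\le2A$. Split the right side at $t=H$, and use (13), Cauchy–Schwarz and Lemma 4(c):

$$
(\mathbb ES_T)^2\lesssim H/A+(1+1/A)\sqrt{T\,\mathbb ES_{2T}}. \tag{14}
$$

This holds at every horizon, with $A$ and $H$ evaluated at that horizon. Put

$$
\Phi(T)=\big(T(1+1/A)^2\big)^{1/3}+(H/A)^{1/2},\qquad
\Theta(T)=\max\{1,\ \mathbb ES_T/\Phi(T)\}.
$$

Since $\Phi(2T)\le2\Phi(T)$, (14) gives $\Theta(T)\le C\Theta(2T)^{1/4}$. Iterate this inequality $j$ times, use the trivial bound $\Theta(2^jT)\le C2^jT$, and let $j\to\infty$. We get $\Theta(T)\lesssim1$. ∎

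### C.3 The tangential channel

Fix $\varepsilon\in[T^{-3/4},T^{-1/3}]$ and $\bar s>0$. Let $\zeta$ be the first $t\ge T_0$ at which $L_t>\varepsilon$ or $S_t>\bar s$. We study the hypothesis

$$
\mathbb P(\zeta\le T)\le2\delta, \tag{15}
$$

where $\delta\le1/32$ is a constant fixed below. By Markov's inequality, (15) holds if $\bar L\le\delta\varepsilon$ and $\mathbb P(S_T>\bar s)\le\delta$. The latter holds, for example, with $\bar s=\mathbb ES_T/\delta$.

For $T_0\le t\le T$ with $t<\zeta$, (5) and (7) give

$$
\omega_t\le A\bar s,\qquad
\frac1{A\bar s}\lesssim p_t\lesssim\min\{\varepsilon,\sqrt{\varepsilon/\omega_t}\},\qquad
1+|e_t|\lesssim\min\{\varepsilon\omega_t,\sqrt{\varepsilon\omega_t}\}. \tag{16}
$$

Put $T_1=\lfloor(T_0+T)/2\rfloor$, and call step $t$ a *kick* if $|g_t^\perp|\ge c_*$. Under (15), every stopping time $\sigma\ge T_0$ has the following three properties.

**(P1)** If $\mathbb P(\sigma\le T_1)\le1/8$, then

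$$
\mathbb E\sum_{T_0\le t<\sigma\wedge\zeta\wedge T_1}p_t\gtrsim1+\frac T{A\bar s}.
$$

Indeed, by Lemma 8, for each $T_0\le t<T_1$ the event $\{t<\sigma\wedge\zeta,\ p_t\ge c/T\}$ has probability at least $1/16$. On this event (16) also applies.

**(P2)** Suppose every kick at a time $T_0\le t<\sigma$ forces $\sigma=t+1$. Then $\mathbb P(\sigma\le T_1)\ge c_4$, where $c_4\in(0,1/8]$ does not depend on $\delta$.

To see this, we may assume the hypothesis of (P1). The events of a kick at time $t<\sigma\wedge\zeta\wedge T_1$ are disjoint. By Lemma 4(d) and (P1), their probabilities sum to at least a constant.

We now fix $\delta=c_4/8$.

**(P3)** Suppose $\mathbb P(\sigma\le T_1)\ge c_4$, and let $\tau\le T-T_1$ be a positive integer determined at time $\sigma$. Then, with positive probability, $\sigma\le T_1$, $\zeta>T$, and

$$
\sum_{\sigma\le t<\sigma+\tau}|g_t|\le C\tau\min\{\varepsilon,\sqrt{\varepsilon/\omega_\sigma}\}. \tag{17}
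$$

Indeed, the sum stopped at $\zeta$ satisfies (17) with conditional probability at least $1/2$. This follows from Lemma 4(b), (16), monotonicity of $\omega_t$ and Markov's inequality. Since $c_4/2>2\delta$, the resulting event meets $\{\zeta>T\}$.

The next lemma expresses that the response to a single kick must be small compared with the norm.

**Lemma 10.** *Under (15),*

$$
1+k_0+\frac A{1+\varepsilon H}\lesssim\varepsilon A\bar s.
$$

*Proof.* Choose $\tau=\lfloor c/\varepsilon\rfloor$ with $c$ small enough that the right side of (17) is at most $c_*/4$. Let

$$
F_{t,j}=-\sum_{s<t}K(t+j-s)g_s^\perp.
$$

This is the value that $e_{t+j}$ would take if no further gradients arrived. Let $\sigma$ be the first $t\ge T_0$ with $\max_{0\le j\le\tau}|F_{t,j}|\ge c_*K(\tau)/2$.

Since $F_{t+1,\tau-1}=F_{t,\tau}-K(\tau)g_t^\perp$, property (P2) applies. On the event in (P3), some $j\le\tau$ has $|e_{\sigma+j}|\ge c_*K(\tau)/4$. Hence (16) gives $1+K(\tau)\lesssim\varepsilon A\bar s$.

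Finally, $K(\tau)\ge k_0$, and concavity gives $K(\tau)\ge K(H)\min\{1,\tau/H\}\gtrsim A/(1+\varepsilon H)$. ∎

### C.4 Proof of (4)

The claimed bound is nonincreasing in $H$, so it suffices to prove it with $H$ equal to the method's own memory.

Take $\varepsilon=\max\{\bar L/\delta,T^{-3/4}\}$. If $\varepsilon>T^{-1/3}$, there is nothing to prove. Otherwise take $\bar s=\mathbb ES_T/\delta$ and put $\mu=1+\varepsilon H$. Proposition 9 and Lemma 10 give

$$
1+A/\mu\lesssim\varepsilon\big[AT^{1/3}+(AT)^{1/3}+(AH)^{1/2}\big]. \tag{18}
$$

The left side is at least $(A/\mu)^\theta$ for every $\theta\in[0,1]$. Dividing term by term eliminates $A$:

$$
1\lesssim\varepsilon\big[\mu T^{1/3}+(\mu H)^{1/2}\big]. \tag{19}
$$

If $\varepsilon H\le1$, this forces $\varepsilon\gtrsim T^{-1/3}$. Otherwise it forces

$$
\varepsilon\gtrsim\min\{H^{-1/2}T^{-1/6},H^{-2/3}\}=H^{-1/2}T^{-1/6}.
$$

In both cases $\varepsilon>T^{-3/4}$ for large $T$, so $\bar L=\delta\varepsilon$. This proves (4). The cases $H=1$ and $H=T$ give the first and third lower bounds of Theorem 1. ∎

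## Appendix D. The lower bound for one buffer

Write $a$ and $\gamma$ for the parameters of the single buffer.

### D.1 A single buffer needs direct damping

**Lemma 11.** *Assume (15), $\varepsilon H\ge1$ and $\varepsilon\bar s\le1/\log T$. Then $a\le\eta\varepsilon\log T$.*

*Proof.* Suppose instead that $\varepsilon\eta/a<1/\log T$. The assumptions give $1-\gamma\le2/H$ and $A\le\eta+aH\le2aH$. They also show that $\bar s$ and $\eta/a$ are $o(H)$.

Let $v_t$ denote the tangential part of the buffer. For a large constant $M$, put

$$
\nu=\max\{c_*/2,\ \sqrt{M\varepsilon/a}\},
$$

and let $\sigma$ be the first $t\ge T_0$ with $|v_t|\ge\nu$.

**Step 1: the buffer accumulates noise.** We show that $\mathbb P(\sigma\le T_1)\ge c_4$. If $\nu=c_*/2$, this follows from (P2). Otherwise $a\nu^2=M\varepsilon$ and $a\lesssim M\varepsilon$.

Set $Z_t=L_t+a|v_t|^2/2$. Convexity gives $L_{t+1}-L_t\ge\langle\nabla L_t,W_{t+1}-W_t\rangle$, and the radial part of the buffer has size at most $S_t$. The terms in $\langle v_t,\nabla L_t\rangle$ cancel. For $T_0\le t<\zeta\wedge T$ we are left with

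$$
\begin{aligned}
\mathbb E_tZ_{t+1}-Z_t
&\ge\frac a2\mathbb E_t|g_t^\perp|^2-(\eta+a)|\nabla L_t|^2-a\bar s\,\mathbb E_t\rho_t-\frac{2a}H|v_t|^2\\
&\ge cap_t-\frac{2a}H|v_t|^2.
\end{aligned}
$$

The second line uses Lemma 4(b–d) and $p_t(\eta/a+1+\bar s)=o(1)$.

Stop at $\zeta'=\sigma\wedge\zeta\wedge T_1$. If $\zeta'>T_0$, then $|v_{\zeta'}|\lesssim\nu$, and the last tangential step has size $O(\eta+a\nu)=o(1)$. The radial step cannot increase the loss, so $L_{\zeta'}\lesssim\varepsilon$. Thus $Z_{\zeta'}-Z_{T_0}\lesssim M\varepsilon$ in all cases.

If $\mathbb P(\sigma\le T_1)\le1/8$, optional stopping and (P1) would give

$$
CM\varepsilon\ge\frac TH\Big(\frac c{\bar s}-2M\varepsilon\Big).
$$

This is impossible, because $T\ge H$ and $1/\bar s\ge\varepsilon\log T$.

**Step 2: the stored noise misaligns the student.** On $\{\sigma\le T_1,\ \sigma<\zeta\}$, put

$$
\tau=\big\lceil\sqrt{\omega_\sigma/a}+\eta/a\big\rceil,
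$$

and put $\tau=1$ elsewhere. Since $\omega_\sigma\le2aH\bar s$, we have $\tau=o(H)$. Hence $\tau\le T-T_1$, $\gamma^\tau\ge1/2$ and $K(\tau)\le\eta+a\tau\le2a\tau$.

Work on the event in (P3). The right side of (17) is at most $C\nu/\sqrt M+o(1)$, which is below $\nu/8$ for large $M$. The contents of the buffer at time $\sigma$ displace $e$ by $-a(\gamma+\dots+\gamma^\tau)v_\sigma$. Therefore

$$
|e_{\sigma+\tau}-e_\sigma|\ge\frac{a\tau\nu}2-\frac{K(\tau)\nu}8\ge\frac{a\tau\nu}4. \tag{20}
$$

Subadditivity of $K$ gives $\omega_{\sigma+\tau}\le\omega_\sigma+2a\tau\bar s$. There are two cases.

- If $\omega_{\sigma+\tau}\le2\omega_\sigma$, then (16) bounds the left side of (20) by $C\sqrt{\varepsilon\omega_\sigma}$. The right side is at least $\sqrt{M\varepsilon\omega_\sigma}/4$, a contradiction for large $M$.
- Otherwise $\omega_{\sigma+\tau}\le4a\tau\bar s$. Then (16) bounds the left side by $C\varepsilon a\tau\bar s=o(a\tau)$, contradicting $\nu\ge c_*/2$. ∎

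### D.2 Proof of the lower bound in (3)

As before, take $H$ to be the method's own memory. Put $\varepsilon=\mathcal E(T,H)\log^{-7}T$ and suppose that $\bar L\le\delta\varepsilon$. With $\bar s=\mathbb ES_T/\delta$, statements (15), (18) and (19) all hold.

Inequality (19) forces $\varepsilon H>1$, and (18) forces $A\ge1$. Proposition 9 then gives

$$
\varepsilon\bar s\lesssim\varepsilon(T^{1/3}+H^{1/2})\lesssim\log^{-7}T.
$$

Lemma 11 applies, so $a/\eta\le\varepsilon\log T$.

The method has the form (2) with $r=1$, rate $k_0=\eta+a\asymp\eta$, and $\lambda=\gamma a/k_0\asymp a/\eta$. Define $\hat K=K/k_0$, $J$ and $\Gamma$ as in Appendix B.1. Then $J\ge\log^2T$, and (8) gives

$$
\varepsilon\Gamma\lesssim\big[\varepsilon T^{1/3}+(\varepsilon^4HT)^{1/3}+\varepsilon^{5/3}H\big]\log T\lesssim\log^{-6}T. \tag{21}
$$

Let $\eta_0\le1$ be a small constant, chosen in the second case below.

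**Case $\eta\ge\eta_0$.** By (21), $\lambda\Gamma\lesssim\log^{-5}T$. Proposition 6 shows that (15) also holds with $\bar s=CJ\log^3T$. Lemma 10 gives $k_0\lesssim\varepsilon k_0\Gamma\log^3T$, which contradicts (21).

**Case $\eta<\eta_0$.** Now let $v_t$ denote the full buffer. Put $\widetilde W_t=W_t-\eta g_t$, with $\widetilde W_{-1}=0$, and define

$$
Z_t=L(\widetilde W_{t-1})+\frac a{2\gamma}|v_t|^2.
$$

Convexity gives $L_t\le L(\widetilde W_{t-1})-a\langle\nabla L_t,v_t\rangle$. The Hessian bound in Lemma 4(b) gives

$$
\mathbb E_tL(\widetilde W_t)\le L_t-\eta|\nabla L_t|^2+C\eta^2p_t^2.
$$

Expanding $|v_{t+1}|^2$ and using $\gamma\ge1/2$, we obtain

$$
\mathbb E_tZ_{t+1}\le Z_t-\eta|\nabla L_t|^2+C\eta^2p_t^2+Cap_t.
$$

Lemma 4(e) implies $|\nabla L|^2\ge cp^2-C(1+\omega)^{-2}$, as one sees by treating large and bounded $|e|$ separately. Choose $\eta_0$ small enough to absorb $C\eta^2p_t^2$, and apply Young's inequality to $ap_t$. Summing from $Z_0=\log n$ yields

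$$
\mathbb ES_T\asymp\sum_{t<T}\mathbb Ep_t^2\lesssim\frac1\eta+\lambda^2T+\mathbb E\sum_{t<T}(1+\omega_t)^{-2}.
$$

Split the last sum at the first time that $S_t\ge J':=J\eta^{-2/3}$. Before that time we use $(1+\omega_t)^{-2}\lesssim\mathbb E_t\rho_t$, so this part has expectation $O(J')$. By (5), the remaining part is at most

$$
\sum_{j\le T}\frac1{K(j)^2J'^2}\lesssim\frac{J^3\log T}{\eta^2J'^2}=J'\log T.
$$

Now apply Lemma 10 with $\bar s=\mathbb ES_T/\delta$. Since $A\asymp\eta\hat K(T)\asymp\eta(1+\lambda H)$ and $\eta\le1$,

$$
1\lesssim\varepsilon A\,\mathbb ES_T
\lesssim\varepsilon\Gamma\log T+\varepsilon(1+\lambda H)\lambda^2T
\lesssim\log^{-5}T+(\varepsilon^3T+\varepsilon^4HT)\log^3T.
$$

The right side tends to zero, a contradiction.

Hence $\bar L>\delta\varepsilon$. This completes the proof of Theorem 2, and its case $H=T$ completes the proof of Theorem 1. ∎
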